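\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\age}{\overline{\Delta}}

\begin{document}

\title{A Short Proof of the Equilibrium Theorem\\ for a Dynamic Jamming Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the jamming game of Xiao and Sun. After each status update, an attacker blocks the channel for an i.i.d.\ random time with bounded maximum and mean, and the system then chooses how long to wait before its next update. The attacker maximizes the average age of information, and the system minimizes it. Xiao and Sun's theorem states that the unique stationary equilibrium consists of a two-point jamming time distribution and a water-filling sampling policy. We give a short, self-contained proof. Once a square is completed, each player's optimality reduces to a one-line inequality, and the equality cases give uniqueness. The proof covers all causal sampling policies and quotes no result on optimal sampling. As the game requires, uniqueness is understood up to the delays assigned to jamming times that almost surely do not occur. Those delays are also determined if the system must react optimally to every jamming time.
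\end{abstract}

\section{Introduction}

A remote monitor or controller is useful only while its information is recent. The usual measure of recency is the \emph{age of information}, which is the current time minus the generation time of the newest delivered sample \cite{Kaul}. An attacker who can occupy the channel can drive the age up without corrupting any data.

Xiao and Sun \cite{XiaoSun} modeled this threat as a dynamic game and found its equilibrium in closed form. Their proof has six lemmas. Two of them import the system's best response from \cite[Theorem~4]{UpdateOrWait}, which rests on a reduction to stationary policies and on optimality conditions in a function space. The other four analyze the attacker's problem, a fractional program with a fixed-point constraint.

In this paper, we show that neither optimization problem needs to be solved. Let $\beta$ be the water level of the equilibrium policy. Between two updates that are $\ell$ time units apart, the age accumulated in excess of $\beta$ is
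\begin{equation}\label{eq:square}
\int_0^{\ell}(t-\beta)\,dt=\frac{(\ell-\beta)^2-\beta^2}{2}.
\end{equation}
The game is thus decided by whether the mean of $(\ell-\beta)^2$ lies above or below $\beta^2$. Our contributions are the following.
\begin{itemize}
\item We derive the theorem of \cite{XiaoSun}, in its i.i.d.\ jamming model, from \eqref{eq:square} and two scalar inequalities. The only outside tools are the strong law of large numbers, Fatou's lemma, and bounded convergence.
\item We treat all causal policies at once by a sample-path bound, with no reduction to stationary policies.
\item We read off uniqueness from the equality cases. The jamming time distribution is unique, and the stationary policy is unique on the support of that distribution. Off the support, uniqueness fails unless a refinement is imposed, and we give one that restores it.
\end{itemize}

\section{Related Works}\label{sec:related}

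The closest work is \cite{XiaoSun}, to which the model, the equilibrium strategies, and the theorem are due. We know of no other proof of that theorem. Other jamming games for the age concern power control \cite{Nguyen,Garnaev} or slotted scheduling \cite{Banerjee}; see \cite{Kaswan} for a survey. Our argument differs from \cite{XiaoSun} in two ways. First, \cite{XiaoSun} follows the best response as the jamming time distribution varies, whereas we test every distribution against one fixed policy. Second, the comparison in \cite{XiaoSun} excludes strictly better distributions without examining ties, whereas ours gives a strict inequality.

Our ingredients have precedents. Water-filling policies come from \cite{Yates,UpdateOrWait}. Subtracting a multiple of the elapsed time, as in \eqref{eq:square}, is Dinkelbach's device \cite{Dinkelbach}, used for age minimization in \cite{UpdateOrWait,Wu,SunCyr,Tang}. In particular, Sun and Cyr \cite{SunCyr} simplified the analysis of \cite{UpdateOrWait}, for regenerative policies in discrete time, by minimizing stage by stage, and identified the threshold with the optimal value. Lemma~\ref{lem:stage}(b) below is a case of the Edmundson--Madansky chord bound \cite{Madansky}, and Lemma~\ref{lem:renewal} is a case of the renewal-reward theorem \cite{Ross}. We prove both. What we add is the observation that, at the equilibrium water level, a single function certifies the optimality of both players.

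\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the model of \cite{XiaoSun}. Samples are delivered instantly, at times $0=S_0\le S_1\le\cdots$. Stage $n$ begins at $S_{n-1}$. The attacker jams for a time $A_n$, after which the system waits for a delay $D_n\in[0,\infty)$ and samples. The length of the stage is
\[
L_n=S_n-S_{n-1}=A_n+D_n,
\]
and the age at time $t$ is $\Delta(t)=t-\sup\{S_n:S_n\le t\}$.

\begin{assumption}\label{as:iid}
Constants $0<m\le M$ are given.\footnote{These are $A^{\text{avg}}$ and $A^{\text{max}}$ in \cite{XiaoSun}, where this range is implicit. If $m=0$ there is no jamming, and $m>M$ gives the same game as $m=M$.} The $A_n$ are i.i.d.\ copies of a random variable $A$ whose distribution $f$ is \emph{feasible}, meaning that $0\le A\le M$ and $\E_f[A]\le m$. Atoms are allowed.
\end{assumption}

\subsection{Game Formulation}

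A \emph{causal policy} $\pi$ selects $D_n$, possibly at random, from $A_1,\ldots,A_n$ and $D_1,\ldots,D_{n-1}$. The payoff is the average age
\[
\age(f,\pi)=\limsup_{T\to\infty}\frac1T\,\E\left[\int_0^T\Delta(t)\,dt\right].
\]
The attacker moves first and anticipates the system's reply, so it values $f$ at
\[
V(f)=\inf_{\pi\text{ causal}}\age(f,\pi).
\]
A policy attaining this infimum is a \emph{best response} to $f$. One always exists (Section~\ref{sec:ext}), although the proof does not need this.

\begin{definition}[Equilibrium]
A pair $(f,\pi)$ is an equilibrium if $f$ maximizes $V$ among feasible distributions and $\pi$ is a best response to $f$.
\end{definition}

\section{Main Result}\label{sec:result}

\subsection{Stationary Equilibria}

\begin{definition}[Stationary Equilibrium]
A policy is stationary deterministic if $D_n=u(A_n)$ for a fixed measurable function $u:[0,M]\to[0,\infty)$. An equilibrium $(f,u)$ with such a policy is called stationary.
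\end{definition}

Changing $u$ on a set of $f$-probability zero does not affect $\age(f,u)$. The equilibrium distribution below puts no mass on $(0,M)$, so the uniqueness asserted in \cite{XiaoSun} can hold only up to such changes. To determine $u$ at every point, one can ask it to satisfy the usual average-cost optimality condition after every jamming time.

\begin{definition}[Stagewise Optimality]
A stationary equilibrium $(f,u)$ is stagewise optimal if, for each $a\in[0,M]$, the delay $d=u(a)$ minimizes the excess age $\int_0^{a+d}[t-\age(f,u)]\,dt$ over $d\ge0$.
\end{definition}

\subsection{Characterization of Equilibria}

Write $\delta_a$ for the point mass at $a$ and $x^+=\max\{x,0\}$. Define
\begin{gather*}
f^*=\Big(1-\frac mM\Big)\delta_0+\frac mM\,\delta_M,\\
u^*(a)=(\beta-a)^+,\qquad \beta=\frac{\sqrt m}{\sqrt M+\sqrt m}\,M .
\end{gather*}

\begin{theorem}[Xiao and Sun \cite{XiaoSun}]\label{thm:main}
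Under Assumption~\ref{as:iid}, $(f^*,u^*)$ is a stationary equilibrium, and its average age is $\beta$. It is unique: $(f,u)$ is a stationary equilibrium if and only if $f=f^*$ and $u(A)=u^*(A)$ almost surely under $f^*$. Moreover, $(f,u)$ is a stagewise optimal stationary equilibrium if and only if $f=f^*$ and $u=u^*$ on all of $[0,M]$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

The last sentence of the theorem is our addition. Identity \eqref{eq:square} explains both strategies. The system wants each stage length close to $\beta$, so it extends short stages to $\beta$ and leaves long ones alone. The remaining cost is the squared overshoot of the jamming time above $\beta$. Per unit of jamming time, this cost is largest at $M$, so the attacker spends its whole budget there.

\section{Proof of Main Result}\label{sec:proof}

We first bound a single stage, then pass to the average age, and finally identify the two strategies. The only facts about $\beta$ that we use are $0<\beta<M$ and
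\begin{equation}\label{eq:beta}
\frac{(M-\beta)^2}{M}=\frac{\beta^2}{m},
\end{equation}
which holds because $M-\beta=M\sqrt M/(\sqrt M+\sqrt m)$.

\subsection{Bounds for a Single Stage}

Let $h(a)=[(a-\beta)^+]^2$ be the squared overshoot.

\begin{lemma}\label{lem:stage}
(a) For $a\in[0,M]$ and $d\ge0$, we have $(a+d-\beta)^2\ge h(a)$, with equality if and only if $d=u^*(a)$.

(b) For feasible $f$, we have $\E_f[h(A)]\le\beta^2$, with equality if and only if $f=f^*$.
\end{lemma}
\begin{IEEEproof}
(a) The unique point of $[a,\infty)$ nearest to $\beta$ is $\max\{a,\beta\}=a+u^*(a)$, at distance $(a-\beta)^+$.

(b) For $a\in[0,M]$ we have $a-\beta\le(M-\beta)a/M$. So, by \eqref{eq:beta},
\begin{equation}\label{eq:chord}
h(a)\le(M-\beta)^2\frac{a^2}{M^2}\le(M-\beta)^2\frac aM=\frac{\beta^2}{m}\,a .
\end{equation}
Both inequalities are equalities at $0$ and $M$, and the second is strict in between. Hence $\E_f[h(A)]\le\beta^2\E_f[A]/m\le\beta^2$. Equality holds exactly when $f$ is supported on $\{0,M\}$ and has mean $m$, that is, when $f=f^*$.
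\end{IEEEproof}

\subsection{Average Age}

Summing \eqref{eq:square} over the stages and applying the strong law gives the next two lemmas.

\begin{lemma}\label{lem:renewal}
If $L=A+u(A)$ is almost surely bounded under $f$ and $\E_f[L]>0$, then
\[
\age(f,u)=\beta+\frac{\E_f[(L-\beta)^2]-\beta^2}{2\,\E_f[L]} .
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Every causal policy $\pi$ satisfies $\age(f^*,\pi)\ge\beta$.
\end{lemma}
\begin{IEEEproof}[Proof of Lemmas~\ref{lem:renewal} and~\ref{lem:lower}]
See the Appendix.
\end{IEEEproof}

\subsection{Equilibrium Jamming Time Distribution}

Under $u^*$, the stage length $L=\max\{A,\beta\}$ lies in $[\beta,M]$, and $(L-\beta)^2=h(A)$. Lemmas~\ref{lem:stage}(b), \ref{lem:renewal}, and~\ref{lem:lower} therefore give
\[
\age(f,u^*)<\age(f^*,u^*)=\beta\le\age(f^*,\pi)
\]
for every feasible $f\ne f^*$ and every causal $\pi$. The right half says that $u^*$ is a best response to $f^*$ and that $V(f^*)=\beta$. The left half gives $V(f)<\beta$ for $f\neq f^*$. Thus $(f^*,u^*)$ is an equilibrium, and every equilibrium has $f=f^*$.

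\subsection{Equilibrium Sampling Policy}

Let $u$ be stationary deterministic. Under $f^*$, the length $L=A+u(A)$ takes at most two values and has mean at least $m$. By Lemma~\ref{lem:renewal}, $u$ is a best response if and only if
\[
\E_{f^*}[(L-\beta)^2]=\beta^2=\E_{f^*}[h(A)] .
\]
By Lemma~\ref{lem:stage}(a), this holds if and only if $u(A)=u^*(A)$ almost surely.

Finally, every equilibrium has average age $\beta$. By \eqref{eq:square}, stagewise optimality then says that $d=u(a)$ minimizes $(a+d-\beta)^2$ for every $a$. By Lemma~\ref{lem:stage}(a), this means $u=u^*$ on $[0,M]$. Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

\section{Further Consequences}\label{sec:ext}

The following two remarks are not used in the proof of Theorem~\ref{thm:main}.

\emph{Best responses.} Let $f\ne\delta_0$ be feasible. By the intermediate value theorem, some $b\in(0,M)$ satisfies $\E_f\{[(A-b)^+]^2\}=b^2$. Lemmas~\ref{lem:stage}(a) and~\ref{lem:renewal} hold with any positive level in place of $\beta$, and the proof of Lemma~\ref{lem:lower} uses only that $\E[h(A)]=\beta^2$ and $\E[A]>0$. Replacing $(f^*,\beta)$ by $(f,b)$ shows that $V(f)=b$ and that $u(a)=(b-a)^+$ attains this value. This recovers the water-filling best response of \cite{Yates,UpdateOrWait}. For $f=\delta_0$, the delays $D_n=1/n$ attain average age $0$.

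\emph{Attackers with memory.} Let the $A_n\in[0,M]$ be arbitrary, subject to $\limsup_n\frac1n\sum_{k\le n}A_k\le m$ almost surely. Then $u^*$ still keeps the average age at most $\beta$. Indeed, by \eqref{eq:chord}, the sum in identity \eqref{eq:path} of the Appendix is at most $(\beta^2/m)\sum_{k\le n}(A_k-m)\le o(n)$. Also $n\le T/\beta$, and $R_T$ is bounded. Hence $\limsup_T\frac1T\int_0^T\Delta(t)\,dt\le\beta$ almost surely, and the reverse Fatou lemma applies because $\Delta\le M$.

\section{Conclusion}

We gave a short proof of Xiao and Sun's characterization of the stationary equilibrium under i.i.d.\ jamming. The squared overshoot $h$ bounds the system's cost in a stage from below, and its chord bounds the attacker's gain from above. The equality cases of these two bounds are the water-filling policy and the two-point distribution.

\section*{Appendix}

In both lemmas, the strong law gives $S_k\to\infty$ almost surely; in Lemma~\ref{lem:lower}, use $S_k\ge A_1+\cdots+A_k$. Define $n=n(T)$ by $S_n\le T<S_{n+1}$. Each $S_k$ is finite, so $n\to\infty$ as $T\to\infty$. Applying \eqref{eq:square} to the $n$ complete stages and to the incomplete one gives
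\begin{equation}\label{eq:path}
2\int_0^T[\Delta(t)-\beta]\,dt=\sum_{k=1}^{n}\big[(L_k-\beta)^2-\beta^2\big]+R_T,
\end{equation}
where $R_T=(T-S_n-\beta)^2-\beta^2\ge-\beta^2$.

\subsection{Proof of Lemma~\ref{lem:renewal}}

The $L_k$ are i.i.d.\ and bounded, so $T-S_n$ and $R_T$ are bounded. By the strong law, almost surely $T/n\to\E_f[L]$, and the sum in \eqref{eq:path} divided by $n$ tends to $\E_f[(L-\beta)^2]-\beta^2$. Divide \eqref{eq:path} by $2T$ and let $T\to\infty$. Since $\Delta$ is bounded, the limit passes through the expectation.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:lower}}

Whatever the delays are, \eqref{eq:path} and Lemma~\ref{lem:stage}(a) give
\[
2\int_0^T[\Delta(t)-\beta]\,dt\ \ge\ \sum_{k=1}^{n}\big[h(A_k)-\beta^2\big]-\beta^2 .
\]
Under $f^*$, the summands are i.i.d.\ with mean zero by Lemma~\ref{lem:stage}(b), so the right side is almost surely $o(n)$. Also $n=O(T)$ almost surely, because $T\ge A_1+\cdots+A_n\sim nm$. Hence
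\[
\liminf_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt\ge\beta\quad\text{almost surely}.
\]
Since $\Delta\ge0$, Fatou's lemma yields $\age(f^*,\pi)\ge\beta$.\hfill$\blacksquare$

\end{document}
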